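\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\newtheorem{thm}[pro]{Theorem}
\newtheorem{gev}[pro]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Lop}{\mathrm{Lin}_{\mathrm{op}}}
\newcommand{\Llog}{\mathrm{Lin}_{\log}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Aff}{Aff}

\begin{document}

\title[Sharp quantitative Lindeberg CLTs]{The Lindeberg matrix and sharp quantitative Lindeberg CLTs for random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berckmoes, Lowen and Van Casteren showed that, for an infinitesimal standard triangular array of random $N$-vectors, the asymptotic error in the normal approximation of the Fourier transform is at most twice the Lindeberg index. We prove that the same bound holds for all continuous test functions of modulus at most one and for all standard triangular arrays, infinitesimal or not. We then determine the worst asymptotic error over such arrays in terms of the eigenvalues $a_1\geq\dots\geq a_N$ of a matrix version of the index. For Fourier transforms it is an explicit function of $a_1$, and the best linear bound is $1.0074\ldots\times a_1$. For continuous test functions with values in $[0,1]$, and for convex sets, it is $\min\{1,\sum_i a_i/(2\log(i+1))\}$ up to universal factors. These factors tend to one when $a_1$ is negligible compared with the sum.
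\end{abstract}

\maketitle

\section{Introduction and preliminaries}

A quantitative Lindeberg CLT, in the sense of Berckmoes, Lowen and Van Casteren (\cite{BLV13}, \cite{BLV16}), concerns triangular arrays which need not satisfy Lindeberg's condition. It bounds the error in the normal approximation which survives as $n\to\infty$ by a number measuring the failure of that condition. The purpose of this paper is to find out how large this error can be for random vectors. The answer depends on how the failure is distributed over the directions of the space, and it does so in different ways for Fourier transforms and for general test functions.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of $\R^N$. An {\em $N$-dimensional standard triangular array} ($N$-STA) is a family $\{\Xi_{n,k}\}$, $1\leq k\leq n$, of centered random $N$-vectors, independent within each row, whose row sums $\Sigma_n=\sum_k\Xi_{n,k}$ have the identity $I$ as covariance matrix. It is {\em infinitesimal} if $\max_k\PP[|\Xi_{n,k}|>\epsilon]\to0$ for all $\epsilon>0$. Its {\em Lindeberg index} is
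\[
\Lin=\sup_{\epsilon>0}\limsup_{n\to\infty}\sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\right].
\]
Let $\Xi$ be a standard normal $N$-vector, $\gamma$ its law, and $\xi$ a standard normal variable. Put $e_t(x)=\exp(-i\langle t,x\rangle)$ and $\phi_X(t)=\E[e_t(X)]$. We consider three indices of convergence:
\begin{align*}
\lambda&=\sup_{t\in\R^N}\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|,\\
\lambda_w&=\sup_{h}\limsup_{n\to\infty}|\E[h(\Xi)]-\E[h(\Sigma_n)]|,\\
\lambda_c&=\limsup_{n\to\infty}\sup_{C}|\PP[\Xi\in C]-\PP[\Sigma_n\in C]|.
\end{align*}
Here $h$ runs through the continuous maps $\R^N\to[0,1]$ and $C$ through the convex Borel sets.

Let us first recall what is known for $N=1$. By an inequality of Osipov \cite{O} and Feller \cite{F}, the superior limit of the Kolmogorov distance between $\Sigma_n$ and $\Xi$ is at most a universal multiple of $\Lin$. It was shown in \cite{BLV13} that the multiple can be taken equal to $1$ under a negligibility assumption. Berckmoes and Molenberghs treated general test functions in \cite[Lemma 4.4 and Theorem 4.5]{BM}. They work with smooth $h$, which gives the same index.

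\begin{thm}[\cite{BM}]\label{thm:BM}
If $N=1$ and $\max_k\E[\Xi_{n,k}^2]\to0$, then $\lambda_w\leq4\,\Lin$.
\end{thm}

In higher dimensions, let $\{\Xi^0_{n,k}\}$ be an independent copy of $\{\Xi_{n,k}\}$ and put
\begin{align*}
L&=\sup_t\limsup_{n\to\infty}\sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\langle\Xi_{n,k},t\rangle|>1\right],\\
L^0&=\sup_t\limsup_{n\to\infty}\sum_{k=1}^n\E\left[|\Xi_{n,k}|^2;|\langle\Xi^0_{n,k},t\rangle|>1\right].
\end{align*}
The result which we improve was obtained by Stein's method.

\begin{thm}[\cite{BLV16}]\label{thm:BLV}
For every $N$-STA and every $t\in\R^N$,
\[
\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|\leq2\big(1-e^{-|t|^2/2}\big)(L+L^0).
\]
If the array is infinitesimal, then $\lambda\leq2\,\Lin$.
\end{thm}

The question of a multivariate bound for probabilities of sets was also raised in \cite{BLV16}. Since then the Berry--Esseen inequality for convex sets has been freed of the dimension. Rai\v{c} \cite{R} had obtained the factor $42N^{1/4}+16$ in the following statement, and Ling \cite{Li} recently replaced it by a constant.

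\begin{thm}[\cite{Li}]\label{thm:Ling}
There is a universal constant $C_0$ such that, for every $N$-STA and every $n$,
\[
\sup_C|\PP[\Xi\in C]-\PP[\Sigma_n\in C]|\leq C_0\sum_{k=1}^n\E\left[|\Xi_{n,k}|^3\right].
\]
\end{thm}

Ling's value is $C_0=980$, and Zhilova \cite{Z} has lowered it to less than $49.7$. Together with truncation, such results are the natural route to a bound for $\lambda_c$ by some dimension-free multiple of $\Lin$, and we claim no novelty for the mere existence of such a multiple. Our concern is the best multiple, and the fact that in high dimensions $\Lin$ does not have the right order of magnitude.

Our results apply to all $N$-STA's. Theorem \ref{thm:Fourier} replaces the bound in Theorem \ref{thm:BLV} by the exact worst case, at every frequency and for every value of a smaller index. Theorem \ref{thm:weak} shows that $\lambda_c\leq\lambda_w\leq\Lin$. It also gives a second bound, which can be small while $\Lin$ is arbitrarily large. Theorem \ref{thm:opt} shows that the constant in the first bound and the order of the second are optimal.

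We do not use Stein's method. We describe the weak cluster points of $(\Sigma_n)_n$ by the classical separation of small and large jumps, and then solve extremal problems for these laws. For Fourier transforms we use the concavity behind the classical Mandelstam--Tamm inequality \cite{MT}. The extremal laws involve two-point distributions, as they do for the Kolmogorov distance under a variance constraint (\cite{CKM}). The main step for general test functions is Proposition \ref{pro:key}, on Gaussian location mixtures. It builds on the truncated second moment method of signal detection, where the level $\sqrt{2\log N}$ is familiar (see \cite{IS}). We truncate by stopping a likelihood ratio at a rising barrier, which allows us to handle mixing laws of which only the mean and a covariance bound are known. Vectors of squared length of order $\log N$ and covariance of order $(\log N)/N$, which are critical here, also occur in Song's work \cite{So} on sums of Gaussian vectors.

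\section{Formulation of the main results}

The sequence $(\Sigma_n)_n$ is tight. By a {\em cluster law} we mean the weak limit of the laws of one of its subsequences. We put $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, the supremum being over Borel sets, and use the same symbol for random vectors. Two preliminary propositions allow us to compare the quantities introduced above.

\begin{pro}\label{pro:indices}
The index $\lambda_w$ is the supremum of $\TV(\mu,\gamma)$ over all cluster laws $\mu$. Furthermore, $\lambda_c\leq\lambda_w$, and for every continuous $h:\R^N\to\mathbb{C}$ with $|h|\leq1$,
\[
\limsup_{n\to\infty}|\E[h(\Xi)]-\E[h(\Sigma_n)]|\leq2\lambda_w.
\]
\end{pro}

\begin{proof}
By tightness, for bounded continuous $h$,
\begin{equation}\label{eq:cluster}
\limsup_{n\to\infty}|\E[h(\Xi)]-\E[h(\Sigma_n)]|=\sup_\mu\Big|\int h\,d\gamma-\int h\,d\mu\Big|.
\end{equation}
This gives the first and the last assertion.

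Now take a subsequence along which the superior limit defining $\lambda_c$ is attained and the laws converge to some $\mu$. Let $E^\delta$ be the $\delta$-neighbourhood of $E$. By convergence in the Prokhorov metric, for each $\delta>0$ we eventually have
\[
\PP[\Sigma_n\in E]\leq\mu(E^\delta)+\delta\leq\gamma(E)+\gamma((\partial E)^\delta)+\lambda_w+\delta
\]
for all Borel sets $E$. Apply this to convex sets and their complements. For fixed $N$ we have $\sup_C\gamma((\partial C)^\delta)\to0$ as $\delta\downarrow0$ (\cite[Section 3]{BR}). Hence $\lambda_c\leq\lambda_w$.
\end{proof}

The next identity was noted in \cite{BLV16} for $N=1$.

\begin{pro}\label{pro:L}
$L=\Lin$ in every dimension.
\end{pro}

\begin{proof}
The Cauchy--Schwarz inequality gives $L\leq\Lin$. Let $g_n(t)\in[0,N]$ be the sum in the definition of $L$. For $R,\epsilon>0$, the reverse Fatou lemma and Fubini's theorem give
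\begin{align*}
L&\geq\limsup_{n\to\infty}\int g_n(Rt)\,\gamma(dt)\\
&\geq\PP[R\epsilon|\xi|>1]\,\limsup_{n\to\infty}\sum_k\E\left[|\Xi_{n,k}|^2;|\Xi_{n,k}|>\epsilon\right].
\end{align*}
Let $R\to\infty$ and take the supremum over $\epsilon$.
\end{proof}

Let $\mathcal{M}_N$ be the set of symmetric matrices $A$ with $0\leq A\leq I$ in the positive semidefinite order. We denote the eigenvalues of $A$ by $a_1(A)\geq\dots\geq a_N(A)$ and put
\[
D(A)=\sum_{i=1}^N\frac{a_i(A)}{2\log(i+1)}.
\]
The maps $\tr$, $a_1$ and $D$ are continuous and increasing on $\mathcal{M}_N$. To an $N$-STA we attach the matrices
\[
A_n(\epsilon)=\sum_{k=1}^n\E\left[\Xi_{n,k}\Xi_{n,k}^\top;|\Xi_{n,k}|>\epsilon\right]\in\mathcal{M}_N
\]
and the indices
\[
\Lop=\sup_{\epsilon>0}\limsup_{n\to\infty}a_1(A_n(\epsilon)),\qquad
\Llog=\sup_{\epsilon>0}\limsup_{n\to\infty}D(A_n(\epsilon)).
\]
The same recipe applied to the trace produces $\Lin$. Thus $\Lop\leq\min\{1,\Lin\}$ and $\Llog\leq\Lin/(2\log2)$. We say that the array has {\em Lindeberg matrix} $A$ if $\lim_{\epsilon\downarrow0}\lim_{n\to\infty}A_n(\epsilon)$ exists and equals $A$. In that case
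\[
\Lin=\tr A,\qquad\Lop=a_1(A),\qquad\Llog=D(A).
\]
Our upper bounds do not require these limits to exist.

Finally, for $r,s\geq0$ and $0\leq\ell\leq1$, put
\begin{align*}
M(s)&=\max_{0\leq m\leq\pi}\Big(e^{-s^2/2}\cos m-\cos\min\big\{\pi,\sqrt{s^2+m^2}\big\}\Big),\\
\Psi(\ell,r)&=e^{-(1-\ell)r^2/2}M\big(\sqrt{\ell}\,r\big),\\
C_*&=\max_{0\leq r\leq\pi}\big(e^{-r^2/2}-\cos r\big)=1.0074\ldots
\end{align*}
The last maximum is attained at the unique root $r_*=3.117\ldots$ of $\sin r=re^{-r^2/2}$ in $(0,\pi)$. The root is unique because, by Euler's product, $\log(\sin r/r)+r^2/2$ is a strictly concave function of $r^2$ which vanishes at $0$.

We can now state the three main theorems. They are proved in Section \ref{sec:proofs}.

\begin{thm}[Exact bound for Fourier transforms]\label{thm:Fourier}
For every $N$-STA and every $t\in\R^N$, with $\ell=\Lop$,
\begin{equation}\label{eq:F1}
\limsup_{n\to\infty}|\phi_\Xi(t)-\phi_{\Sigma_n}(t)|\leq\Psi(\ell,|t|).
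\end{equation}
For all $N$, $t\in\R^N$ and $\ell\in[0,1]$, equality holds for some $N$-STA with $\Lin=\Lop=\ell$. Moreover,
\begin{equation}\label{eq:F2}
\Psi(\ell,r)\leq\ell\,\min\Big\{C_*,\ \tfrac85\big(1-e^{-r^2/2}\big)\Big\}.
\end{equation}
In particular, $\lambda\leq C_*\Lop$. In every dimension the constant $C_*$ is optimal, even if $\Lop$ is replaced by $\Lin$.
\end{thm}

\begin{thm}[Continuous test functions and convex sets]\label{thm:weak}
For every $N$-STA,
\begin{equation}\label{eq:W1}
\lambda_c\leq\lambda_w\leq\min\{\Lin,\ 21\,\Llog\}.
\end{equation}
Furthermore, for each $\eta>0$ there is a constant $C_\eta$, depending on $\eta$ only, such that
\begin{equation}\label{eq:W2}
\lambda_w\leq(1+\eta)\,\Llog+C_\eta\,\Lop.
\end{equation}
\end{thm}

For $A\in\mathcal{M}_N$, let $T_w(A)$ and $T_c(A)$ be the suprema of $\lambda_w$ and $\lambda_c$ over all $N$-STA's with Lindeberg matrix $A$.

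\begin{thm}[Optimality]\label{thm:opt}
For all $N$ and all $A\in\mathcal{M}_N$,
\begin{equation}\label{eq:O1}
\tfrac1{40}\min\{1,D(A)\}\leq T_c(A)\leq T_w(A)\leq21\min\{1,D(A)\}.
\end{equation}
For each $\eta>0$ there is a $\delta>0$, depending on $\eta$ only, such that the constants $\frac1{40}$ and $21$ can be replaced by $1-\eta$ and $1+\eta$ whenever $a_1(A)\leq\delta D(A)$. Finally, in every dimension there is an infinitesimal $N$-STA with $\lambda_c=\lambda_w=\Lin=1$.
\end{thm}

The first corollary says that the bound $2\,\Lin$ in Theorem \ref{thm:BLV} needs neither infinitesimality nor the special form of the test functions $e_t$.

\begin{gev}\label{cor:all}
For every $N$-STA and every continuous $h:\R^N\to\mathbb{C}$ with $|h|\leq1$,
\[
\limsup_{n\to\infty}|\E[h(\Xi)]-\E[h(\Sigma_n)]|\leq2\,\Lin.
\]
In this statement the constant $2$ is optimal.
\end{gev}

\begin{proof}
Combine Proposition \ref{pro:indices} with (\ref{eq:W1}). For optimality, apply the last part of Theorem \ref{thm:opt} and use the test functions $2h-1$ with $0\leq h\leq1$.
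\end{proof}

The second corollary locates the level at which a small failure of Lindeberg's condition in every direction can destroy approximate normality.

\begin{gev}\label{cor:threshold}
Fix $c>0$ and put $\ell_N=2c(\log N)/N$. As $N\to\infty$, the supremum of $\lambda_w$ over all $N$-STA's with $\Lop\leq\ell_N$ tends to $\min\{1,c\}$. The same holds for $\lambda_c$.
\end{gev}

\begin{proof}
Since $\sum_{i\leq N}1/\log(i+1)\sim N/\log N$, we have $D(\ell_NI)\to c$, while $\ell_N\to0$. The arrays in question satisfy $\Llog\leq D(\ell_NI)$, so (\ref{eq:W2}) and $\lambda_c\leq\lambda_w\leq1$ give the upper bound. Theorem \ref{thm:opt} with $A=\ell_NI$ gives the lower bound.
\end{proof}

{\bf Remarks} (1) By Proposition \ref{pro:L} and (\ref{eq:F2}), Theorem \ref{thm:Fourier} implies Theorem \ref{thm:BLV} at every $t$. It removes the term $L^0$, lowers the constant, and replaces $L$ by an index which can be $N$ times smaller. Likewise, (\ref{eq:W1}) extends Theorem \ref{thm:BM} to all dimensions and all arrays, with the best constant.

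(2) An array with Lindeberg matrix $\ell_NI$, as in Corollary \ref{cor:threshold}, has $\Lin=2c\log N$. For large $N$, a bound by a fixed multiple of $\Lin$ therefore says nothing. Our results give $\lambda=O((\log N)/N)$ and $\lambda_w\leq c+o(1)$.

(3) Assuming infinitesimality can improve $C_*$ by less than one percent. Let $\Pi$ be Poisson with mean $1/2$, and write $\sqrt2(\Pi-1/2)$ in law as a sum of $n$ independent identically distributed terms. This defines an infinitesimal $1$-STA with $\Lin=1$ and $\phi_{\Sigma_n}(\sqrt2\pi)=-1$, so that $\lambda\geq1+e^{-\pi^2}$. We do not determine the best constant for this subclass, and we have not optimized the constants $21$ and $40$.

\section{Proofs of Theorems \ref{thm:Fourier}, \ref{thm:weak} and \ref{thm:opt}}\label{sec:proofs}

We write $G_B$ for a centered Gaussian vector with covariance $B$, independent of everything else. For $A\in\mathcal{M}_N$, let $\mathcal{L}(A)$ be the set of laws of the vectors
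\[
G_{I-A}+Y,\qquad\text{where }\E[Y]=0\text{ and }\cov(Y)\leq A.
\]
Moving a Gaussian summand $G_{A-A'}$ into $Y$ shows that
\begin{equation}\label{eq:mono}
A'\leq A\ \Rightarrow\ \mathcal{L}(A')\subset\mathcal{L}(A).
\end{equation}
The following proposition reduces all three theorems to statements about $\mathcal{L}(A)$.

\begin{pro}\label{pro:structure}
{\upshape(a)} Every cluster law of an $N$-STA belongs to $\mathcal{L}(A)$ for some $A\in\mathcal{M}_N$ with $\tr A\leq\Lin$, $a_1(A)\leq\Lop$ and $D(A)\leq\Llog$.

{\upshape(b)} For every $A\in\mathcal{M}_N$, each law in $\mathcal{L}(A)$ is the weak limit of the row sums of an $N$-STA with Lindeberg matrix $A$.
\end{pro}

\begin{proof}
(a) Let $\mu$ be a cluster law. By a diagonal argument there is a subsequence along which the law of $\Sigma_n$ tends to $\mu$ and, for each $m\geq1$, the matrices $A_n(1/m)$ tend to some $A^{(m)}$. The $A^{(m)}$ increase to a matrix $A\in\mathcal{M}_N$, which satisfies the three inequalities by continuity. Choose $n_1<n_2<\cdots$ in the subsequence such that $A_{n_m}(1/m)\to A$. From now on $n=n_m$, $\epsilon=1/m$ and $m\to\infty$. Put
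\[
U_k=\Xi_{n,k}1_{\{|\Xi_{n,k}|\leq\epsilon\}},\qquad V_k=\Xi_{n,k}-U_k,\qquad\rho_m=\epsilon\sum_k\E[|V_k|].
\]
For $l\leq m$, splitting according to whether $|\Xi_{n,k}|\leq1/l$ gives
\[
\rho_m\leq\tr\big(A_n(\epsilon)-A_n(1/l)\big)+\epsilon lN.
\]
Hence $\limsup_m\rho_m\leq\tr(A-A^{(l)})$ for each $l$, and so $\rho_m\to0$. The vectors $c_k=\E[V_k]=-\E[U_k]$ satisfy $|c_k|\leq\epsilon$, and therefore $\sum_k|c_k|^2\leq\rho_m$.

The sum $U=\sum_k(U_k+c_k)$ has independent centered terms bounded by $2\epsilon$, and
\[
\cov(U)=I-A_n(\epsilon)-\sum_kc_kc_k^\top\to I-A.
\]
By the Lindeberg CLT, applied to each linear functional, $U$ tends weakly to $G_{I-A}$. The sum $V=\sum_k(V_k-c_k)$ is centered and $\cov(V)\leq A_n(\epsilon)$. Along a further subsequence it tends weakly to some $Y$. We have $\E[Y]=0$ by uniform integrability and $\cov(Y)\leq A$ by Fatou's lemma.

Since $(e_t(U_k)-1)(e_t(V_k)-1)=0$, we have $\phi_{\Xi_{n,k}}=\phi_{U_k}+\phi_{V_k}-1$. It follows that
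\[
|\phi_{\Xi_{n,k}}(t)-\phi_{U_k}(t)\phi_{V_k}(t)|=|\phi_{U_k}(t)-1|\,|\phi_{V_k}(t)-1|\leq|t|^2\epsilon\,\E[|V_k|].
\]
Comparing the products over $k$, we find $|\phi_{\Sigma_n}(t)-\phi_U(t)\phi_V(t)|\leq|t|^2\rho_m\to0$. Thus $\mu$ is the law of $G_{I-A}+Y$.

(b) Let $B=\cov(Y)\leq A$, and let $\chi_n$ be a Bernoulli variable with mean $1/n$. Choose the first two rows arbitrarily. For $n\geq3$ take independent vectors with
\[
\Xi_{n,1}\stackrel{d}{=}Y,\qquad\Xi_{n,2}\stackrel{d}{=}\sqrt n\,\chi_nG_{A-B},\qquad\Xi_{n,k}\stackrel{d}{=}\frac{G_{I-A}}{\sqrt{n-2}}\quad(3\leq k\leq n).
\]
This is an $N$-STA, and $\Sigma_n$ tends weakly to $G_{I-A}+Y$. As $n\to\infty$, the matrix $A_n(\epsilon)$ tends to $\E[YY^\top;|Y|>\epsilon]+A-B$, which tends to $A$ as $\epsilon\downarrow0$.
\end{proof}

Theorem \ref{thm:Fourier} requires two lemmas on the function $M$. Both use
\[
c(y)=-\cos\min\{\pi,\sqrt y\},\qquad y\geq0.
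\]
On $[0,\pi^2]$ the derivative $c'(y)=\sin\sqrt y/(2\sqrt y)$ decreases from $1/2$ to $0$, and after that it vanishes. So $c$ is nondecreasing and concave. Also, $-\cos x\leq c(x^2)$ for all real $x$.

\begin{lem}\label{lem:M}
$M(s)$ is the maximum of $|e^{-s^2/2}-\E[e^{-iX}]|$ over all real random variables $X$ with $\E[X]=0$ and $\E[X^2]\leq s^2$.
\end{lem}

\begin{proof}
Put $z=e^{-s^2/2}-\E[e^{-iX}]$. For $|m|\leq\pi$, Jensen's inequality gives
\[
\operatorname{Re}(e^{im}z)=e^{-s^2/2}\cos m-\E[\cos(X-m)]\leq e^{-s^2/2}\cos m+c(s^2+m^2).
\]
Maximizing over $m$, we get $|z|\leq M(s)$.

For the converse we may assume $s>0$, since $M(0)=0$. Let $m$ attain the maximum defining $M(s)$, and put $r=\min\{\pi,\sqrt{s^2+m^2}\}\geq m$. Let $X$ take the values $m\pm r$ with probabilities $(1\mp m/r)/2$. Then $\E[X]=0$, $\E[X^2]=r^2-m^2\leq s^2$ and $\cos(X-m)=\cos r$. Hence $\operatorname{Re}(e^{im}z)=M(s)$.
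\end{proof}

\begin{lem}\label{lem:Mbound}
With $a=s^2/2$,
\[
M(s)\leq C_*\min\Big\{1,\frac{1-e^{-a}}{1-e^{-1}}\Big\}.
\]
\end{lem}

\begin{proof}
Fix $m\in[0,\pi]$ and put $r=\min\{\pi,\sqrt{s^2+m^2}\}$. Since $\cos m\leq e^{-m^2/2}$ on $[0,\pi]$,
\[
e^{-a}\cos m-\cos r\leq e^{-r^2/2}-\cos r\leq C_*.
\]
This settles the case $a\geq1$. For $a\leq1$, the number $w=(1-e^{-a})/(1-e^{-1})$ is at least $a$. The tangent line of $c$ at $m^2$ gives
\[
e^{-a}\cos m+c(m^2+2a)\leq a\frac{\sin m}{m}-(1-e^{-a})\cos m\leq w\Big(\frac{\sin m}{m}-(1-e^{-1})\cos m\Big).
\]
The last bracket is at most $1$ if $m\leq\pi/2$. If $m\geq\pi/2$, it is at most $\sqrt{4/\pi^2+(1-e^{-1})^2}<1$. Thus $M(s)\leq w\leq C_*w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Fourier}]
By Proposition \ref{pro:structure}(a) and (\ref{eq:mono}), every cluster law lies in $\mathcal{L}(\ell I)$. Its Fourier transform at $t$ is therefore
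\begin{equation}\label{eq:FT}
e^{-(1-\ell)|t|^2/2}\,\E[e^{-iX}],
\end{equation}
where $X=\langle t,Y\rangle$ is centered and $\E[X^2]\leq\ell|t|^2$. Lemma \ref{lem:M} and (\ref{eq:cluster}) give (\ref{eq:F1}).

For $t\neq0$, let $X$ be extremal in Lemma \ref{lem:M} with $s^2=\ell|t|^2$. Apply Proposition \ref{pro:structure}(b) to $A=\ell tt^\top/|t|^2$ and $Y=Xt/|t|^2$. The resulting array has $\Lin=\Lop=\ell$, and $\phi_{\Sigma_n}(t)$ tends to (\ref{eq:FT}), so equality holds in (\ref{eq:F1}). For $t=0$ both sides vanish for every array.

To prove (\ref{eq:F2}), we may assume $\ell>0$. Put $b=r^2/2$ and $a=\ell b$, so that $\Psi(\ell,r)=e^{a-b}M(\sqrt{2a})$. Lemma \ref{lem:Mbound}, the convexity of the exponential and $C_*<1.01$ give
\[
\Psi(\ell,r)\leq\frac{C_*}{1-e^{-1}}\,e^{-b}(e^{\ell b}-1)\leq\tfrac85\,\ell\,(1-e^{-b}).
\]
If $a\leq1$, then $e^a-1\leq(e-1)a$, and the middle expression is at most $C_*\ell be^{1-b}\leq C_*\ell$. If $a\geq1$, then
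\[
\Psi(\ell,r)\leq C_*e^{-(1/\ell-1)a}\leq C_*e^{1-1/\ell}\leq C_*\ell.
\]
Finally, taking $m=0$ shows that $\Psi(1,r_*)=M(r_*)\geq C_*$. By the equality case, $C_*$ is optimal.
\end{proof}

We turn to total variation. When a single $A\in\mathcal{M}_N$ is considered, we rotate so that $A=\operatorname{diag}(a_1,\dots,a_N)$ with $a_i=a_i(A)$, and we put $\|A\|_\HS^2=\sum_ia_i^2$. For laws with densities $p$ and $q$, the Hellinger affinity $\Aff=\int\sqrt{pq}$ satisfies $\TV^2\leq1-\Aff^2$, by the Cauchy--Schwarz inequality. If $a_1<1$, a Gaussian integration gives
\begin{equation}\label{eq:aff}
\Aff(G_{I-A}+y,\Xi)=\prod_{i=1}^N\frac{(1-a_i)^{1/4}}{(1-a_i/2)^{1/2}}\exp\Big(-\frac{y_i^2}{8-4a_i}\Big).
\end{equation}
For $y=0$, the square of the $i$-th factor is $\sqrt{1-a_i^2/(2-a_i)^2}\geq1-a_i^2$. This yields the standard estimate
\begin{equation}\label{eq:HS}
\TV(G_{I-A},\Xi)\leq\|A\|_\HS,
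\end{equation}
which is trivial if $a_1=1$.

\begin{pro}\label{pro:trace}
$\TV(\mu,\gamma)\leq\tr A$ for all $\mu\in\mathcal{L}(A)$.
\end{pro}

\begin{proof}
Let $\mu$ be the law of $G_B+Y$ with $B=I-A$, and put $\sigma=\tr A$. We may assume $\sigma<1$.

First suppose that $\sigma\leq1/2$, so that $B\geq I/2$. For a Borel set $E$ put $f(y)=\PP[G_B+y\in E]$. Differentiating the Gaussian density gives
\[
\langle v,\operatorname{Hess}f(y)v\rangle=\E\Big[1_E(G_B+y)\big(\langle B^{-1}v,G_B\rangle^2-\langle B^{-1}v,v\rangle\big)\Big].
\]
The second factor has the law of the centered variable $\langle B^{-1}v,v\rangle(\xi^2-1)$. Since $\E[|\xi^2-1|]=\sqrt{8/(\pi e)}<1$, we obtain
\[
|\langle v,\operatorname{Hess}f(y)v\rangle|\leq\tfrac12\E[|\xi^2-1|]\,\langle B^{-1}v,v\rangle\leq|v|^2.
\]
By Taylor's formula, both $\mu(E)=\E[f(Y)]$ and $\gamma(E)=\E[f(G_A)]$ lie within $\sigma/2$ of $f(0)$. This proves the claim in the first case.

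Now suppose that $1/2\leq\sigma<1$. The affinity is concave in each density. Hence (\ref{eq:aff}), Jensen's inequality and $\E[Y_i^2]\leq a_i$ give $\Aff(\mu,\gamma)^2\geq\exp(-\sum_iu(a_i))$, where
\[
u(a)=\log(1-a/2)-\tfrac12\log(1-a)+\frac{a}{4-2a}.
\]
The power series of $u$ has nonnegative coefficients and no constant term, so $\sum_iu(a_i)\leq u(\sigma)$. It remains to show that $g(\sigma)=u(\sigma)+\log(1-\sigma^2)$ is negative, for then $1-\Aff(\mu,\gamma)^2\leq\sigma^2$. We have $g(1/2)=\log(9/8)-\frac12\log2+\frac16<0$, and on $[1/2,1)$,
\[
g'(\sigma)=\Big(\frac1{1+\sigma}-\frac1{2(1-\sigma)}\Big)+\Big(\frac1{(2-\sigma)^2}-\frac1{2-\sigma}\Big)<0.\qedhere
\]
\end{proof}

The logarithmic gain comes from the next proposition. It involves the function
\[
\psi(x)=\log x-1+1/x,\qquad x>0,
\]
which is nonnegative, vanishes at $1$ and increases on $[1,\infty)$.

\begin{pro}\label{pro:key}
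Let $Y$ be centered and independent of $\Xi$, with $\cov(Y)\leq\operatorname{diag}(a_1,\dots,a_N)$. Let $I_1,\dots,I_J$ be a partition of $\{1,\dots,N\}$, and put
\[
\alpha_j=\max_{i\in I_j}a_i,\qquad\beta_j=\sum_{i\in I_j}a_i,\qquad S_j=\beta_1+\dots+\beta_j.
\]
Then, for all $2\leq b_1\leq\dots\leq b_J$,
\begin{equation}\label{eq:key}
\TV(\Xi+Y,\Xi)\leq\sum_{j=1}^J\frac{\beta_j}{2\psi(b_j)}+\frac12\Big(\sum_{j=1}^Jb_j\alpha_jS_j\Big)^{1/2}.
\end{equation}
\end{pro}

\begin{proof}
Let $\nu$ be the law of $Y$, and let $P_j$ be the projection onto the coordinates in $I_j$. For $s\in(j-1,j]$ put $P(s)=P_j$ and $b(s)=b_j$. With $W$ a standard Brownian motion in $\R^N$, define for $y\in\R^N$ and $0\leq s\leq J$
\[
v_y(s)=\int_0^s|P(r)y|^2dr,\qquad Z^y_s=\exp\Big(\int_0^s\langle P(r)y,dW_r\rangle-\tfrac12v_y(s)\Big).
\]
Then $Z^y$ is a continuous martingale with $Z_0^y=1$. Its final value is $Z_J^y=\exp(\langle y,X\rangle-|y|^2/2)$, where $X=\sum_jP_j(W_j-W_{j-1})$ has law $\gamma$. So $\int Z^y_J\,\nu(dy)$ is the density of $\Xi+Y$ with respect to $\gamma$, evaluated at $X$, and
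\[
\TV(\Xi+Y,\Xi)=\frac12\,\E\Big[\Big|\int Z_J^y\,\nu(dy)-1\Big|\Big].
\]
Let $\tau_y$ be the first $s\in(0,J]$ with $Z^y_s\geq b(s)$, and $\tau_y=\infty$ if there is none. The set of such $s$ is closed, because $b$ is lower semicontinuous and $Z_0^y<b_1$. Thus $\tau_y$ is a stopping time. It is jointly measurable in $y$ and the path of $W$, since $Z^y_s$ is a continuous function of $s$, $y$ and that path. Put
\[
\overline Z=\int Z^y_{J\wedge\tau_y}\,\nu(dy),\qquad d\Q^y=Z^y_J\,d\PP.
\]
The positive variables $Z_J^y$ and $Z^y_{J\wedge\tau_y}$ have the same mean and agree on $\{\tau_y>J\}$. Therefore
\[
\tfrac12\E\big[|Z_J^y-Z^y_{J\wedge\tau_y}|\big]=\E\big[(Z_J^y-Z^y_{J\wedge\tau_y})^+\big]\leq\Q^y[\tau_y\leq J],
\]
and we arrive at
\begin{equation}\label{eq:split}
\TV(\Xi+Y,\Xi)\leq\int\Q^y[\tau_y\leq J]\,\nu(dy)+\tfrac12\,\E\big[(\overline Z-1)^2\big]^{1/2}.
\end{equation}

To estimate the first term, fix $y$ and drop it from the notation. By Girsanov's theorem, $B_s=\log Z_s-v(s)/2$ is under $\Q$ a centered Gaussian martingale with variance $v(s)$. Consequently $1/Z_s=\exp(-B_s-v(s)/2)$ is a $\Q$-martingale, and so is
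\[
\psi(Z_s)-v(s)/2=B_s+1/Z_s-1.
\]
Put $g_j=\E_\Q[\psi(Z_j);\tau>j]$, so that $g_j\geq0$ and $g_0=0$. Optional stopping at $(j-1)\wedge\tau$ and $j\wedge\tau$ gives
\[
\E_\Q[\psi(Z_\tau);j-1<\tau\leq j]+g_j-g_{j-1}\leq\tfrac12|P_jy|^2.
\]
On the event in this formula, $\psi(Z_\tau)\geq\psi(b_j)$. Dividing by $\psi(b_j)$ and summing, we get
\[
\Q[\tau\leq J]\leq\sum_j\frac{|P_jy|^2}{2\psi(b_j)}+\sum_j\frac{g_{j-1}-g_j}{\psi(b_j)}.
\]
As $1/\psi(b_j)$ is nonincreasing, summation by parts shows that the last sum is at most $0$. Hence
\begin{equation}\label{eq:first}
\int\Q^y[\tau_y\leq J]\,\nu(dy)\leq\sum_j\frac{\beta_j}{2\psi(b_j)}.
\end{equation}

To estimate the second term, put $H^y_s=Z^y_s1_{\{s<\tau_y\}}$. Then $0\leq H_s^y\leq b(s)$, $\E[H_s^y]\leq1$ and
\[
Z^y_{s\wedge\tau_y}-1=\int_0^sH_r^y\,\langle P(r)y,dW_r\rangle.
\]
It\^o's isometry and Fubini's theorem give
\begin{align*}
\E\big[(\overline Z-1)^2\big]&=\iint\E\Big[\int_0^JH_s^yH_s^z\langle P(s)y,P(s)z\rangle\,ds\Big]\nu(dy)\nu(dz)\\
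&=\int_0^J\E\Big[\Big|\int H_s^y\,P(s)y\,\nu(dy)\Big|^2\Big]ds.
\end{align*}
Fix $s\in(j-1,j]$. As $\nu$ is centered, we may replace $H^y_s$ by $H_s^y-1$ in the inner integral. Every unit vector $u$ in the range of $P_j$ satisfies $\int\langle u,y\rangle^2\nu(dy)\leq\alpha_j$. So, by the Cauchy--Schwarz inequality,
\[
\Big|\int H_s^y\,P_jy\,\nu(dy)\Big|^2\leq\alpha_j\int(H_s^y-1)^2\,\nu(dy).
\]
Furthermore, $|H_s^y-1|\leq|Z^y_{s\wedge\tau_y}-1|$, because $Z^y_{\tau_y}\geq2$ on $\{\tau_y\leq s\}$. A second use of the isometry gives
\[
\E\big[(H_s^y-1)^2\big]\leq\int_0^s\E\big[(H_r^y)^2\big]\,|P(r)y|^2dr\leq b_j\,v_y(j).
\]
Since $\int v_y(j)\,\nu(dy)\leq S_j$, we conclude that $\E[(\overline Z-1)^2]\leq\sum_jb_j\alpha_jS_j$. Together with (\ref{eq:split}) and (\ref{eq:first}), this proves (\ref{eq:key}).
\end{proof}

For $0<\theta<1$ and $x\geq0$, put
\[
\omega_\theta(x)=\Big(2\sum_{j\geq1}2^{-(1-\theta)j}\min\{2^jx,\,2j\log2\}^2\Big)^{1/2}.
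\]
By dominated convergence, $\omega_\theta(x)\to0$ as $x\downarrow0$. With $q=2^{-2/3}<0.63$ we also have
\begin{equation}\label{eq:nine}
\omega_{1/3}(x)^2\leq8(\log2)^2\,\frac{q(1+q)}{(1-q)^3}<81.
\end{equation}

\begin{pro}\label{pro:log}
Let $A\in\mathcal{M}_N$ be nonzero, $D=D(A)$ and $0<\theta<1$. Then $\|A\|_\HS\leq\omega_\theta(a_1/D)\,D$, and for all $\mu\in\mathcal{L}(A)$,
\[
\TV(\mu,\gamma)\leq\big(\theta^{-1}+2\omega_\theta(a_1/D)\big)D.
\]
\end{pro}

\begin{proof}
Apply Proposition \ref{pro:key} to the nonempty blocks $I_j=\{i\leq N:2^{j-1}\leq i<2^j\}$, with $b_j=e\,2^{\theta j}$. For $i<2^j$ we have $\log(i+1)\leq j\log2$. As $\psi(b_j)\geq\theta j\log2$, the first sum in (\ref{eq:key}) is at most $D/\theta$. Moreover,
\[
S_j\leq\min\{2^ja_1,\,(2j\log2)D\}\qquad\text{and}\qquad\alpha_j=a_{2^{j-1}}\leq2^{1-j}S_j,
\]
the latter because the $a_i$ are nonincreasing. Therefore
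\[
\|A\|_\HS^2\leq\sum_j\alpha_j\beta_j\leq\sum_j2^{\theta j}\alpha_jS_j\leq\omega_\theta(a_1/D)^2D^2.
\]
Let $\mu$ be the law of $G_{I-A}+Y$. Convolution does not increase total variation, so (\ref{eq:HS}) and (\ref{eq:key}) give
\[
\TV(\mu,\gamma)\leq\|A\|_\HS+\TV(\Xi+Y,\Xi)\leq\frac D\theta+\Big(1+\frac{\sqrt e}2\Big)\omega_\theta(a_1/D)\,D.
\]
Since $\sqrt e<2$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
By Proposition \ref{pro:indices}, it suffices to bound $\TV(\mu,\gamma)$ for a cluster law $\mu$. Take $A$ as in Proposition \ref{pro:structure}(a). If $A=0$, then $\mu=\gamma$. Otherwise Proposition \ref{pro:trace} gives the bound $\tr A$, while Proposition \ref{pro:log} with $\theta=1/3$ and (\ref{eq:nine}) give the bound $21D(A)$. This proves (\ref{eq:W1}).

Given $\eta>0$, put $\theta=(1+\eta/2)^{-1}$ and choose $x_0>0$ such that $\omega_\theta\leq\eta/4$ on $[0,x_0]$. If $a_1\leq x_0D(A)$, then Proposition \ref{pro:log} gives $\TV(\mu,\gamma)\leq(1+\eta)D(A)$. If not, then $\TV(\mu,\gamma)\leq21D(A)\leq21a_1/x_0$. Hence (\ref{eq:W2}) holds with $C_\eta=21/x_0$.
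\end{proof}

For the lower bounds, a single box suffices.

\begin{lem}\label{lem:box}
Let $A=\operatorname{diag}(a_1,\dots,a_N)\in\mathcal{M}_N$, with nonincreasing entries, satisfy $D(A)\leq1$. For $K\geq\sqrt2$ put
\[
p=\sum_{i=1}^N\frac{a_i}{\big(\sqrt{2\log(i+1)}+2K\big)^2},\qquad\Delta=\big(1-e^{-K^2/2}\big)p.
\]
Then there are a law $\mu\in\mathcal{L}(A)$ and a box $C$ with $\mu(\partial C)=0$ such that
\[
|\mu(C)-\gamma(C)|\geq\max\{\Delta/2,\ \Delta-\|A\|_\HS\}.
\]
\end{lem}

\begin{proof}
Put $u_i=\sqrt{2\log(i+1)}+K$ and $C=\prod_i[-u_i,u_i]$, and note that $p\leq D(A)\leq1$. Let $Y$ equal $\pm(u_i+K)$ times the $i$-th basis vector, each with probability $a_i/(2(u_i+K)^2)$, and let $Y=0$ with probability $1-p$. Then $Y$ is centered and has covariance $A$. The laws $\mu_0$ of $G_{I-A}$ and $\mu_1$ of $G_{I-A}+Y$ belong to $\mathcal{L}(A)$. Neither charges $\partial C$, since under both laws the $i$-th coordinate has no atom at $\pm u_i$.

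The coordinates of $G_{I-A}$ have variance at most $1$, and $\PP[|\xi|>u]\leq e^{-u^2/2}$ for $u\geq0$. Hence
\[
1-\mu_0(C)\leq\sum_ie^{-u_i^2/2}\leq e^{-K^2/2}\int_1^\infty e^{-K\sqrt{2\log x}}\,\frac{dx}x=\frac{e^{-K^2/2}}{K^2}\leq\frac12e^{-K^2/2}.
\]
Given a nonzero value of $Y$, the probability that $G_{I-A}+Y\in C$ is at most $\PP[\xi\geq K]\leq\frac12e^{-K^2/2}$. It follows that
\[
\mu_0(C)-\mu_1(C)\geq p\Big(\mu_0(C)-\frac12e^{-K^2/2}\Big)\geq\Delta.
\]
So one of $\mu_0(C)$ and $\mu_1(C)$ differs from $\gamma(C)$ by at least $\Delta/2$. By (\ref{eq:HS}) we also have $\gamma(C)-\mu_1(C)\geq\Delta-\|A\|_\HS$. Take for $\mu$ the law with the larger deviation on $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The upper bounds follow from Theorem \ref{thm:weak} and $\lambda_w\leq1$. For the lower bounds, assume $A\neq0$ and put $A'=A/\max\{1,D(A)\}$. Then
\[
d:=D(A')=\min\{1,D(A)\},\qquad x:=a_1(A')/d=a_1(A)/D(A).
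\]
Apply Lemma \ref{lem:box} to $A'$. By (\ref{eq:mono}) and Proposition \ref{pro:structure}(b), the resulting law is the limit of the row sums of an array with Lindeberg matrix $A$. Since the box is a continuity set of this law,
\[
T_c(A)\geq\max\{\Delta/2,\ \Delta-\|A'\|_\HS\}.
\]
For $K=\sqrt2$ we have $1-e^{-K^2/2}>3/5$ and $p\geq d/(1+2/\sqrt{\log2})^2\geq d/12$. Thus $T_c(A)\geq d/40$, which completes (\ref{eq:O1}).

Next, given $\eta\in(0,1)$, fix $K\geq\sqrt2$ with $e^{-K^2/2}\leq\eta/4$. Choose $i_0$, depending on $\eta$ only, such that
\[
\big(\sqrt{2\log(i+1)}+2K\big)^{-2}\geq\frac{1-\eta/4}{2\log(i+1)}\qquad\text{for all }i>i_0.
\]
Then $d\geq p\geq(1-\eta/4)d-i_0a_1(A')$. Bounding $\|A'\|_\HS$ by Proposition \ref{pro:log}, we obtain
\[
T_c(A)\geq\big(1-\eta/2-i_0x-\omega_{1/3}(x)\big)d.
\]
This is at least $(1-\eta)d$ once $x$ is below a threshold depending on $\eta$ only.

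Finally, let $A$ be the projection onto the first coordinate axis, and take $Y=0$ in the construction of Proposition \ref{pro:structure}(b). The array is infinitesimal and has $\Lin=1$, and the first coordinate of $\Sigma_n$ tends to $0$ in probability. Testing on the slabs $\{z\in\R^N:|z_1|<\epsilon\}$ and letting $\epsilon\downarrow0$ gives $\lambda_c=1$, and hence $\lambda_w=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLV13} B. Berckmoes, R. Lowen, J. Van Casteren, {\em An isometric study of the Lindeberg--Feller central limit theorem via Stein's method}, J. Math. Anal. Appl. 405 (2013), 484--498.

\bibitem{BLV16} B. Berckmoes, R. Lowen, J. Van Casteren, {\em Stein's method and a quantitative Lindeberg CLT for the Fourier transforms of random vectors}, J. Math. Anal. Appl. 433 (2016), 1441--1458; arXiv:1304.1934.

\bibitem{BM} B. Berckmoes, G. Molenberghs, {\em Approximate central limit theorems}, arXiv:1612.07950.

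\bibitem{BR} R. N. Bhattacharya, R. Ranga Rao, {\em Normal Approximation and Asymptotic Expansions}, Wiley, New York, 1976.

\bibitem{CKM} V. I. Chebotarev, A. S. Kondrik, K. V. Mikhaylov, {\em On an extreme two-point distribution}, arXiv:0710.3456.

\bibitem{F} W. Feller, {\em On the Berry--Esseen theorem}, Z. Wahrscheinlichkeitstheorie verw. Gebiete 10 (1968), 261--268.

\bibitem{IS} Yu. I. Ingster, I. A. Suslina, {\em Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Lecture Notes in Statistics 169, Springer, New York, 2003.

\bibitem{Li} Z. Ling, {\em The multivariate Berry--Esseen theorem with an absolute constant}, arXiv:2611.02195.

\bibitem{MT} L. Mandelstam, I. Tamm, {\em The uncertainty relation between energy and time in non-relativistic quantum mechanics}, J. Phys. (USSR) 9 (1945), 249--254.

\bibitem{O} L. V. Osipov, {\em A refinement of Lindeberg's theorem}, Teor. Verojatnost. i Primenen. 11 (1966), 339--342.

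\bibitem{R} M. Rai\v{c}, {\em A multivariate Berry--Esseen theorem with explicit constants}, Bernoulli 25 (2019), 2824--2853.

\bibitem{So} A. Song, {\em Sum of Gaussian vectors and large sets}, arXiv:2602.22342.

\bibitem{Z} M. Zhilova, {\em Sharp and explicit Berry--Esseen inequalities over convex sets}, arXiv:2611.13106.

\end{thebibliography}

\end{document}
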